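# The Exact Price of Harmless Data Fusion under Uncertain Link Mappings in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

External summary statistics are tied to a target parameter by link mappings, and a wrong link can make a combined estimator worse than the internal one. We study this problem under total squared error, for a $p$-dimensional Gaussian internal estimate with known covariance $\Sigma$ and an independent external report. Given $M$ arbitrary fusion rules, we seek one rule that is never worse than the internal estimate and is nearly as good as the best given rule on a ball of radius $\rho$. We show that this is always possible with excess risk at most $\|\Sigma\|_F$ times a logarithmic factor. When $\Sigma=\sigma^2I/n$, $p\to\infty$ and $n\rho^2/(\sigma^2p^{3/2})\to\infty$, we determine the optimal worst-case excess, including its constant. As a fraction of the internal risk, it is asymptotic to
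$$\operatorname{erf}\left(\frac{\log M+\log\{n\rho^2/(\sigma^2p^{3/2})\}}{2\sqrt p}\right).$$
In this regime, an explicit algorithm that evaluates each rule once makes the fraction vanish whenever any method can. We also find that aggregating just two arbitrary estimators can cost order $\sigma^2\sqrt p/n$, compared with the known order $\sigma^2/n$ for affine contractions.

**Keywords:** auxiliary information, link misspecification, negative transfer, minimax estimation, aggregation

## 1. Introduction

Summary results from external studies can greatly improve an analysis of individual data, even when those studies estimate different parameters. The confidence density (CD) approach of Liu et al. (2015) and Yu et al. (2026) relates the external parameters to the target $\theta$ through a known link mapping $\xi$. Suppose that the internal study is a normal linear model, with least squares estimate $X\sim N_p(\theta,\Sigma)$. If the external studies report an estimate $Y$ of $\xi(\theta)$ with covariance $\Omega$, the CD estimator is
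$$\delta_\xi(X,Y)=\arg\min_\theta\left\{(X-\theta)^T\Sigma^{-1}(X-\theta)+(Y-\xi(\theta))^T\Omega^{-1}(Y-\xi(\theta))\right\}.\tag{1}$$
When the link is right, Yu et al. (2026) show that the CD estimator is asymptotically as efficient as an analysis of all individual records. The link can fail in several ways.

**Case 1 (Wrong coordinates).** A few unknown coordinates of $\xi$ are incorrect.

**Case 2 (Rival links).** Several mappings are plausible, because an external covariate design or outcome scale is poorly documented.

**Case 3 (No valid link).** The report is unrelated to $\theta$, or is deliberately misleading.

In a simulation of Yu et al. (2026, Section 4.3), one wrong coordinate moves the mean estimate of a unit coefficient to 0.45. They advise setting doubtful information aside. This raises a basic question: how much efficiency must really be given up to be as safe as an analyst who discards the external report?

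Two lines of work bear on this question. The first constructs minimax estimators, whose risk never exceeds that of $X$. They include shrinkage toward a possibly biased estimate (Green and Strawderman, 1991), toward several subspaces (George, 1986), and toward a normal prior (Berger, 1982; Tan, 2015). Wang and Lin (2026) study shrinkage with heterogeneous external summaries. The underlying problem, minimizing Bayes risk subject to a bound on maximum risk, goes back to Hodges and Lehmann (1952). To our knowledge, the cost of minimaxity relative to an arbitrary estimator or prior has not been determined.

The second line aggregates estimators, aiming to do almost as well as the best of $M$ candidates. With noise variance $\sigma^2/n$, the cost is of order $\sigma^2(\log M)/n$ for projections (Leung and Barron, 2006) and affine contractions (Bellec, 2018). Bellec and Zhang (2021) treat selection among Lipschitz estimators. Arbitrary estimators can be handled by cloning the sample (Nemirovski, 2000), but the comparison is then with their risks on noisier data. With a nonlinear link, even (1) need not be continuous.

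This article makes three contributions in the Gaussian model. First, any $M$ rules can be replaced by one rule that is never worse than discarding the report. On a bounded parameter set, the excess risk is at most $\|\Sigma\|_F$ times a logarithm. Second, for isotropic noise in the asymptotic regime stated in the abstract, we find the exact worst-case price, with and without the safety requirement. Third, we give an explicit safe algorithm whose relative cost in that regime vanishes whenever the optimal one does.

Section 2 defines the price and states the bounds. Section 3 presents the algorithm and treats linear links. Section 4 discusses limitations, and Appendix A contains the proofs.

## 2. Harmless integration of individual data and summary results with uncertain links

### 2.1 Setting and notation

We observe $X\sim N_p(\theta,\Sigma)$, where $\Sigma$ is known and positive definite. We also observe an independent random vector $Y$. Its law $Q$ is unrestricted and may depend on $\theta$ in any way. A *rule* is a measurable function $\delta(X,Y)$, and its risk is
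$$R(\delta;\theta,Q)=\mathbb E\|\delta(X,Y)-\theta\|^2 .$$
Discarding $Y$ and reporting $X$ gives risk $\operatorname{tr}\Sigma$. Let $\Theta=\{\theta:\|\theta\|\le\rho\}$.

**Definition 1** *A rule $\delta$ is* harmless *if $R(\delta;\theta,Q)\le\operatorname{tr}\Sigma$ for all $\theta\in\mathbb R^p$ and all $Q$. The* price *$\Delta(M)$ is the infimum of the numbers $b$ with the following property: for all rules $\delta_1,\dots,\delta_M$, there is a harmless rule $\delta$ such that*
$$R(\delta;\theta,Q)\le\min_{j\le M}R(\delta_j;\theta,Q)+b\qquad\text{for all }\theta\in\Theta\text{ and all }Q.\tag{2}$$
*The price $\Delta_0(M)$ is defined in the same way, without requiring $\delta$ to be harmless.*

With one rule for each candidate link, (2) addresses Cases 1 and 2. Harmlessness addresses Case 3. It has no remainder term, and it must hold outside $\Theta$ as well.

Throughout, we write
$$s=\operatorname{tr}\Sigma,\qquad \nu=\|\Sigma\|_F,\qquad \bar\rho^2=\max(\rho^2,s^2/\nu),$$
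$$\Lambda_0=\log(\bar\rho^2\nu/s^2)\ge0,\qquad \Lambda=\log M+\Lambda_0 .$$
The operator norm satisfies $\|\Sigma\|\le\nu\le s\le\bar\rho^2$. The letters $c$ and $C$ denote positive universal constants, and $\varphi$ is the standard normal density on $\mathbb R^p$. We use $\operatorname{erf}(t)=P\{|N(0,1/2)|\le t\}$.

The isotropic case is $\Sigma=\sigma^2I/n$. After a linear reparametrization, it covers every full-rank normal linear model with $n$ observations and known error variance under in-sample prediction loss.

### 2.2 Methodology

A minimax theorem reduces (2) to a Bayesian problem. There, $\theta$ and the index $J$ of the best rule have a finitely supported prior, and we compete with $\mathbb E[\theta\mid X,J]$.

Whiten the coordinates, so that $Z=X-\theta$ is standard normal and the loss is $\|v\|_\Sigma^2=v^T\Sigma v$. Let $m_j$ be the joint density of $X$ and $\{J=j\}$, and put $m=\sum_jm_j$ and $\mathcal L=\operatorname{tr}(\Sigma\nabla^2)$. The Bayes estimator $x+\nabla\log m(x)$ need not be harmless. We therefore replace $m$ by a positive solution $u$ of
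$$(\lambda-\mathcal L)u=m,\qquad \lambda(x)=\frac{a^2}{\bar\rho^2+\|x\|_\Sigma^2},\qquad a=\frac{s-2\|\Sigma\|}{2},\tag{3}$$
and use the estimator
$$\hat\theta(x)=x+\nabla\log u(x)+g_0(x),\qquad g_0(x)=-\frac{ax}{\bar\rho^2+\|x\|_\Sigma^2}.\tag{4}$$
The small shrinkage term $g_0$ pays for the term $\lambda$ in (3). Estimators built from potentials originate with Brown (1971) and Stein (1981). The additional step here is to bound the excess risk of (4) for every prior on $\Theta$, through a covariance with $\|Z\|_\Sigma^2$.

**Theorem 2** *For every positive definite $\Sigma$, every $\rho>0$ and every $M\ge1$,*
$$\Delta(M)\le\|\Sigma\|_F\,(\Lambda+13),\qquad \Delta_0(M)\le\|\Sigma\|_F\,(\log M+8).$$

Theorem 2 needs no condition on the rules, the links or the external studies. Its relative cost is small when the effective dimension $s^2/\nu^2$ is much larger than $(1+\Lambda)^2$. Taking $M=1$ shows that any risk bound on $\Theta$, proved for any procedure, also holds for an exactly minimax procedure up to this remainder.

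The next result determines the price.

**Theorem 3** *Let $\Sigma=\sigma^2I/n$. Suppose that $p\to\infty$ and $n\rho^2/(\sigma^2p^{3/2})\to\infty$.*

**(a)** *For every sequence $M\ge1$,*
$$\Delta(M)=\{1+o(1)\}\,\frac{p\sigma^2}{n}\,\operatorname{erf}\left(\frac{\log M+\log\{n\rho^2/(\sigma^2p^{3/2})\}}{2\sqrt p}\right).$$

**(b)** *If $M\to\infty$, then*
$$\Delta_0(M)=\{1+o(1)\}\,\frac{p\sigma^2}{n}\,\operatorname{erf}\left(\frac{\log M}{2\sqrt p}\right).$$
*For each fixed $M\ge2$, $\Delta_0(M)$ is of exact order $\sigma^2\sqrt p/n$.*

Within this regime, Theorem 3 has three consequences. The price is negligible relative to the internal risk if and only if $\Lambda=o(\sqrt p)$. Harmlessness costs the same as multiplying the number of candidates by $n\rho^2/(\sigma^2p^{3/2})$. Finally, the usual aggregation rate fails for arbitrary estimators, by a factor of order $\sqrt p$ when $2\le M\le e^{\sqrt p}$.

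**Remark 4** *In the lower bound, candidate $j$ says that $\theta$ lies in a finite set $\{c_{jk}\}_k$. This is what an error-free report of $\xi_j(\theta)=0$ says for the smooth link $\xi_j(\theta)=\prod_k\|\theta-c_{jk}\|^2$. An analyst who knows the link can identify $\theta$ when $\|Z\|^2$ is below a threshold. Uncertainty about the link lowers that threshold by $2\log M$, and harmlessness lowers it by a further $2\Lambda_0$. The error function is the limiting probability that $\|Z\|^2$ falls in the resulting gap.*

## 3. A computationally efficient harmless procedure

### 3.1 General case

The rule in Theorem 2 comes from a duality argument. Algorithm 1 is explicit and treats the candidates as black boxes. It splits $X$ into two independent Gaussian vectors, as in Nemirovski (2000) and Leiner et al. (2025). The first is close to $X$ in total variation, so every candidate behaves almost as it would on $X$. The second is very noisy but suffices for validation. Shrinkage of the fallback estimate compensates for validation errors.

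**Algorithm 1** Harmless fusion of $M$ candidate rules

**Input:** $X$, $Y$, $\Sigma$, $\rho$ and the rules $\delta_1,\dots,\delta_M$.

1. Set $\eta=\{C_0(\nu/s)\log(eM\bar\rho^2/s)\}^{1/3}$. If $\eta>1/10$, return $X$.
2. Draw $U\sim N_p(0,I)$. With $t=(\eta/\nu)^{1/2}$, set $X'=X+t\Sigma U$ and $X''=X-U/t$.
3. Let $c_j$ be the projection of $\delta_j(X',Y)$ onto $\Theta$. Call $j$ *eligible* if $\|c_j-X'\|\le4\sqrt s$.
4. Find an eligible index $\hat\jmath$ that minimizes $T_j=\|c_j-X''\|^2-\|X'-X''\|^2$.
5. If such an index exists and $T_{\hat\jmath}\le-11\eta s$, *accept* it and return $c_{\hat\jmath}$. Otherwise return
$$S(X)=X-\frac{sX}{2(\bar\rho^2+\|X\|^2)}.$$

**Theorem 5** *There is a universal constant $C_0\ge1$ such that, for all $\Sigma$, $\rho$ and $\delta_1,\dots,\delta_M$, the output $\delta$ of Algorithm 1 is harmless and*
$$R(\delta;\theta,Q)\le\min_jR(\delta_j;\theta,Q)+24\,\eta\operatorname{tr}\Sigma\qquad\text{for all }\theta\in\Theta\text{ and all }Q.$$

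The risk here includes the expectation over $U$. Averaging the output over $U$ gives a nonrandomized rule with no larger risk. In the isotropic case, $\eta^3=C_0(1+\Lambda+\tfrac12\log p)/\sqrt p$. In the regime of Theorem 3, $\eta$ therefore tends to zero exactly when the optimal relative price does.

### 3.2 A special example: linear links with unknown wrong coordinates

Let $\Sigma=\sigma^2I/n$ and $Y\sim N_d(H\theta+\beta,\Omega)$. The matrix $H$ and the positive definite matrix $\Omega$ are known, while the link error $\beta$ is unknown. An analyst who knows that the coordinates in a set $A$ are valid can apply (1) to those coordinates. The resulting risk is
$$R_A=\operatorname{tr}\left(\Sigma^{-1}+H_A^T\Omega_{AA}^{-1}H_A\right)^{-1}.$$
These estimators are affine in $X$, so they can be aggregated cheaply before Theorem 2 is applied.

**Corollary 6** *For each $1\le k\le d$, there is a harmless rule with the following property. Whenever $\theta\in\Theta$, $\beta_A=0$ and $|A|\ge d-k$, its risk is at most*
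$$R_A+\frac{C\sigma^2}{n}\left\{k\log\frac{ed}{k}+\sqrt p\,(1+\Lambda_0)\right\}.$$

Suppose that $R_A$ is of order $p\sigma^2/n$, that $k\log(ed/k)=o(p)$ and that $1+\Lambda_0=o(\sqrt p)$. The rule is then asymptotically at least as efficient as the CD estimator that knows which coordinates are wrong. If every coordinate is wrong, its risk is still at most the internal risk.

## 4. Discussion and conclusions

For a Gaussian internal estimate, doubtful external information need not be discarded when the effective dimension is large compared with $(1+\Lambda)^2$. Any fusion procedure can then be made as safe as discarding, at a cost on $\Theta$ that is a small fraction of the internal risk. Theorem 3 identifies where this ceases to be possible for isotropic noise.

The results have several limitations. They concern total squared error, and do not protect each coordinate or give confidence intervals. Exact harmlessness uses normality, a known internal covariance, and independence of the external report. The lower bound is proved only for isotropic noise. It is a worst case over nonlinear rules, and we do not claim that the CD estimators (1) themselves attain it. Algorithm 1 has a larger remainder than Theorem 2, and we have not optimized its constants or studied it numerically. Whether a fast algorithm can attain the exact price remains open.

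## Appendix A. Proofs

### A.1 Proof of Theorem 2

**Step 1: reduction to priors.** For $\Delta(M)$, let $\mathcal D$ be the set of estimators based on $X$ alone whose risk is at most $s$ everywhere. For $\Delta_0(M)$, let $\mathcal D$ be the set of such estimators with values in $\Theta$, with no risk restriction. Suppose that for every finitely supported law of $(J,\theta)$ on $\{1,\dots,M\}\times\Theta$, some $\hat\theta\in\mathcal D$ satisfies
$$\mathbb E\|\hat\theta(X)-\mathbb E[\theta\mid X,J]\|^2\le b.\tag{A.1}$$
We show that the corresponding price is at most $b$.

Projection onto $\Theta$ does not increase risk on $\Theta$, so we may assume that each $\delta_j$ takes values there. Put
$$f_y(\theta)=\min_j\mathbb E_\theta\|\delta_j(X,y)-\theta\|^2 .$$
Fix $y$ and a finitely supported prior $\pi$ on $\Theta$, and let $J$ be the minimizing index at $\theta$. Then $\int f_y\,d\pi$ is at least the Bayes risk of $\mathbb E[\theta\mid X,J]$. By (A.1) and orthogonality, some member of $\mathcal D$ has Bayes risk at most $\int f_y\,d\pi+b$.

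By Fatou's lemma, the risk at each $\theta$ is convex and lower semicontinuous on $L^2\{N_p(0,\Sigma)\}$, and hence weakly lower semicontinuous. The set $\mathcal D$ is bounded, closed and convex in that space, and hence weakly compact. The minimax theorem of Fan (1953) gives one estimator $\hat\theta_y\in\mathcal D$ whose risk is at most $f_y+b$ throughout $\Theta$.

It remains to make the choice measurable in $y$. The functions $f_y$ are uniformly bounded and equicontinuous on $\Theta$, and $y\mapsto f_y(\theta)$ is measurable. For any $\epsilon>0$, we can therefore partition the values of $y$ into finitely many measurable sets, on each of which $f_y$ varies by at most $\epsilon$ in supremum norm. Use one representative $\hat\theta_y$ on each set. Integrating over $Q$ proves (2) with $b+\epsilon$, and preserves harmlessness in the first case.

**Step 2: estimator (4) is harmless.** Fix a prior, omit indices of probability zero, and use the whitened coordinates of Section 2.2. If $s<4\|\Sigma\|$, the rule $X$ already gives $\Delta(M)\le s\le4\nu$. For the bound on $\Delta(M)$ we may thus assume $s\ge4\|\Sigma\|$. Then $p\ge4$ and $s/4\le a\le s/2$. Direct differentiation gives
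$$\operatorname{div}(\Sigma g_0)\le-2\lambda,\qquad \|g_0\|_\Sigma^2\le\lambda\le\nu/4.\tag{A.2}$$

Let $B_t$ be Brownian motion with generator $\mathcal L$, started at zero, and define
$$u(x)=\mathbb E\int_0^\infty\exp\left\{-\int_0^t\lambda(x+B_r)\,dr\right\}m(x+B_t)\,dt .$$
This function is positive. It is bounded because $m$ is a finite Gaussian mixture and $p\ge3$. By the Feynman–Kac formula and elliptic regularity, it is a smooth solution of (3). Symmetry of the killed semigroup gives
$$\int\lambda u=\int m(x)\,\mathbb E\left[1-\exp\left\{-\int_0^\infty\lambda(x+B_r)\,dr\right\}\right]dx\le1.\tag{A.3}$$
With $g=\nabla\log u$ and $h=m/u$, equation (3) becomes
$$\operatorname{div}(\Sigma g)+\|g\|_\Sigma^2=\lambda-h.\tag{A.4}$$

We check integrability next. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\|\nabla\chi\|\le1$. For any $\theta$, integration by parts in (A.4) gives
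$$\mathbb E_\theta[\chi^2(\|g\|_\Sigma^2+h)]=\mathbb E_\theta[\chi^2\lambda]+\mathbb E_\theta[\chi g^T\Sigma(2\nabla\chi-\chi Z)].$$
The last term is at most $\frac12\mathbb E_\theta[\chi^2\|g\|_\Sigma^2]$ plus a constant independent of $\chi$. Letting $\chi\uparrow1$ shows that $\|g\|_\Sigma^2$ and $h$ are integrable, and so is $\operatorname{div}(\Sigma g)$. The Gaussian Poincaré inequality then shows that $\log u$ is square integrable. These facts justify the Gaussian integrations by parts below.

By Stein's identity, the risk of (4) minus $s$ is the expectation of
$$2\operatorname{div}\{\Sigma(g+g_0)\}+\|g+g_0\|_\Sigma^2 .$$
Use $\|g+g_0\|_\Sigma^2\le2\|g\|_\Sigma^2+2\|g_0\|_\Sigma^2$, together with (A.2) and (A.4). The expression is at most $2(\lambda-h)-2\lambda\le0$, so (4) belongs to $\mathcal D$.

**Step 3: the excess risk as a covariance.** The following identity is a relative of the information–estimation identity of Guo et al. (2005). Put
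$$W=\|Z\|_\Sigma^2-s,\qquad F=\log\frac{m_J(X)}{\nu u(X)},\qquad \kappa=\frac{\lambda(X)}{\nu}.$$
Then $\mathbb EW=0$ and $\mathbb EW^2=2\nu^2$. Two integrations by parts give $\mathbb E[\mathcal LF]=\mathbb E[WF]$, where $\mathcal L$ acts on the argument $X$.

We have $\mathbb E[\theta\mid X,J]=X+\nabla\log m_J(X)$. Its Bayes risk is
$$s+\mathbb E[\mathcal L\log m_J+\mathcal Lm_J/m_J]=s+\mathbb E[\mathcal L\log m_J],$$
because $\int\mathcal Lm_j=0$. By (A.4), the Bayes risk of $X+g(X)$ is $s+\mathbb E[\mathcal L\log u+\lambda-h]$. Subtracting,
$$\Gamma:=\mathbb E\|g(X)-\nabla\log m_J(X)\|_\Sigma^2=-\mathbb E[WF]-\mathbb Eh+\mathbb E\lambda .$$
We obtain
$$\Gamma\le-\mathbb E[WF]-\nu\mathbb Ee^F+\nu,\qquad \mathbb E[\kappa e^{-F}]\le M,\qquad \mathbb E(\mathcal LF+s)_-\le\nu.\tag{A.5}$$
The first inequality uses $h\ge\nu e^F$, and the second is (A.3) summed over $j$. The third uses $\nabla^2\log m_j\succeq-I$ and $\mathcal L\log u\le\lambda$.

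For $\Delta_0(M)$, take instead $u=m/\nu$, $\kappa=1$ and $g_0=0$. Then $X+\nabla\log u(X)=\mathbb E[\theta\mid X]$ takes values in $\Theta$, and the same calculation gives $\Gamma=-\mathbb E[WF]$. All of (A.5) still holds, since
$$e^F\le1,\qquad \mathbb Ee^{-F}\le M,\qquad \mathcal L\log m\le\mathcal Lm/m=\mathbb E[W\mid X].$$
In this second case, read $\Lambda$ as $\log M$ in Step 4 and in the upper bound of Section A.2.

**Step 4: bounding the covariance.** Let $V$ be $W$ times the indicator of an event, and put $\tau=\mathbb EV_+\le\nu/\sqrt2$. We claim that
$$-\mathbb E[VF]-\nu\mathbb Ee^F+\nu\le\tau\Lambda+8\nu.\tag{A.6}$$
For $v\ge0$ and real $f$, Young's inequality gives $vf\le v^2/\nu+\nu e^f$. Hence
$$V_-F\le\frac{V_-^2}{\nu}+\nu e^F,\qquad -V_+F\le V_+\log\frac M\kappa+\frac{V_+^2}{\nu}+\frac{\nu\kappa e^{-F}}{M}.$$
The left side of (A.6) is therefore at most $\mathbb E[V_+\log(M/\kappa)]+4\nu$. This proves the claim when $\kappa=1$.

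In the harmless case, $a\ge s/4$ and $\log(1+x^2)\le|x|$ give
$$\log(1/\kappa)\le\Lambda_0+\log16+\|X\|_\Sigma/\bar\rho .$$
Since $\mathbb E\|X\|_\Sigma^2\le2\bar\rho^2$, each of the last two terms contributes at most $2\nu$. This proves (A.6).

Taking $V=W$ yields $\Gamma\le\nu(\Lambda/\sqrt2+8)$, which proves the bound on $\Delta_0(M)$. For estimator (4), the triangle inequality and (A.2) bound the left side of (A.1) by
$$(\sqrt\Gamma+\sqrt\nu/2)^2\le\sqrt2\,\Gamma+\nu\le\nu(\Lambda+13).\tag{A.7}$$
This completes the proof. ∎

### A.2 Proof of Theorem 3

Rescale so that $\Sigma=I$. Then $s=p$, $\nu=\sqrt p$, and $\rho^2=p^{3/2}e^{\Lambda_0}$ with $\Lambda_0\to\infty$. In particular,
$$p\operatorname{erf}\{\Lambda/(2\sqrt p)\}\asymp\min(p,\Lambda\sqrt p)\gg\sqrt p,$$
so errors of order $\sqrt p$ are negligible.

**Upper bounds.** We refine Step 4. Let $f_p$ be the $\chi_p^2$ density, and for $w>-p$ put
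$$\psi(w)=\mathbb E[W1\{W>w\}]=2p\,f_{p+2}(p+w).$$
This function increases up to $w=0$, decreases afterward, and vanishes at both ends of its domain. Choose $\tau$ so that the interval $\mathcal I=\{\psi>\tau\}$ has length $2\Lambda$. Then
$$\mathbb E[W1\{W\in\mathcal I\}]=0,\qquad \mathbb E[W_+1\{W\notin\mathcal I\}]=\tau .$$

Let $\Psi$ be the compactly supported radial function with
$$\nabla\Psi(z)=-z\varphi(z)\left\{1-\frac{\tau}{\psi(\|z\|^2-p)}\right\}_+ .$$
Its gradient is Lipschitz, and integration from infinity gives $0\le\Psi\le\varphi$. The function $\psi(\|z\|^2-p)$ is proportional to $\|z\|^p\varphi(z)$, and $z/\|z\|^p$ has zero divergence away from the origin. Thus, almost everywhere,
$$\mathcal L\Psi(z)=(\|z\|^2-p)\,1\{\|z\|^2-p\in\mathcal I\}\,\varphi(z).$$
Green's identity, applied conditionally on $(J,\theta)$, and the last inequality in (A.5) give
$$-\mathbb E[W1\{W\in\mathcal I\}F]=-\mathbb E\left[\frac{\Psi(Z)}{\varphi(Z)}\mathcal LF\right]\le p\int\Psi+\sqrt p .$$
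Green's identity applied to $\|z\|^2/2$ gives
$$p\int\Psi=\tfrac12\mathbb E[W^21\{W\in\mathcal I\}]=-\tfrac12\int_{\mathcal I}w\psi'(w)\,dw=\tfrac12\int_{\mathcal I}\psi-\tau\Lambda .$$
Now add (A.6) with $V=W1\{W\notin\mathcal I\}$. The terms $\tau\Lambda$ cancel, leaving
$$\Gamma\le p\,P(\chi^2_{p+2}-p\in\mathcal I)+9\sqrt p .$$
By the central and local limit theorems for the chi-squared law, this probability is at most $\{1+o(1)\}\operatorname{erf}\{\Lambda/(2\sqrt p)\}$. The bound does not depend on the prior. Step 1 and the first expression in (A.7) prove the upper bound in (a). The same argument with $\Lambda=\log M$ proves the upper bound in (b) when $M\to\infty$.

**Lower bound in (a).** We use random coding with an information-density threshold (see Polyanskiy et al., 2010), and a truncation of the kind used for channel resolvability (Han and Verdú, 1993).

*An auxiliary prior.* Let $\pi_0$ be the density proportional to $(1-\|\theta\|^2/\rho^2)_+^2$. Under $\pi_0$, the variable $B=1-\|\theta\|^2/\rho^2$ has the $\mathrm{Beta}(3,p/2)$ law, so $\mathbb EB^{-2}=(p+2)(p+4)/8$. For large $p$,
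$$\int\frac{\|\nabla\pi_0\|^2}{\pi_0}\le\mathcal J:=\frac{2(p+2)(p+4)}{\rho^2}\le3\sqrt p\,e^{-\Lambda_0}.$$

Let $\theta\sim\pi_0$, $X=\theta+Z$ and $q=\pi_0*\varphi$. Convolution decreases Fisher information, and $\mathbb E[Z\mid X]=-\nabla\log q(X)$. Hence $\mathbb E\|\mathbb E[Z\mid X]\|^2\le\mathcal J$. Since $\pi_0$ is log-concave, the inequality of Brascamp and Lieb (1976) gives $\operatorname{Cov}(Z\mid X)\preceq I$. Centering $Z$ conditionally on $X$ now shows that
$$\mathbb E\|\mathbb E[Z\omega\mid X]\|^2\le2\mathcal J+2\qquad\text{whenever }0\le\omega(\theta,X)\le1.\tag{A.8}$$

Define $\iota(\theta,x)=\log\{\varphi(x-\theta)/q(x)\}$, and write $\iota=\iota(\theta,X)$. For a deterministic number $\ell_0$,
$$\iota=\ell_0-W/2+\zeta,\qquad \zeta=\log\{\pi_0(0)/q(X)\}\ge0 .$$
By de Bruijn's identity (Stam, 1959), the entropy of $q$ exceeds that of $\pi_0$ by at most $\mathcal J/2$. Therefore
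$$\mathbb E\zeta\le\mathbb E\log B^{-2}+\mathcal J/2=o(\sqrt p),$$
and consequently
$$(\iota-\ell_0)/\sqrt p\longrightarrow N(0,1/2)\quad\text{in distribution}.\tag{A.9}$$

*The candidate rules.* Fix a real number $\ell$, and let $N=\lceil e^\ell\rceil$. Draw points $c_{jk}$, for $j\le M$ and $k\le N$, independently from $\pi_0$. Let $Q$ be a point mass, and define
$$\delta_j(x)=x+\sum_{k=1}^N(c_{jk}-x)\,1\{\iota(c_{jk},x)>\ell\}.$$
Choose $\theta$ uniformly among the $MN$ points, and let $J$ be its first index. After averaging over the points, $(\theta,X)$ has the law considered above.

We have $\delta_J(X)-\theta=Z\omega_1+D$, where $\omega_1=1\{\iota\le\ell\}$ and $D$ is the sum over the other $N-1$ points. Given $X$, the terms of $D$ are independent of one another and of $\theta$. Put $\omega_2=(N-1)e^{-\iota}1\{\iota>\ell\}$, which lies in $[0,1]$. A change of measure gives
$$\mathbb E[D\mid X]=-\mathbb E[Z\omega_2\mid X],\qquad \mathbb E\operatorname{tr}\operatorname{Cov}(D\mid X)\le\mathbb E[\|Z\|^2\omega_2].$$
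Define $A(b)=\mathbb E[\|Z\|^2e^{-|\iota-b|}]$. Expanding the square and using (A.8),
$$\mathbb E\|\delta_J(X)-\theta\|^2\le\mathbb E[\|Z\|^21\{\iota\le\ell\}]+A(\ell)+6(\mathcal J+1).\tag{A.10}$$

*An arbitrary harmless rule.* Fix the points, and let $x+g(x)$ be harmless. Its Bayes risk under $\pi_0$ is at most $p$. Expanding that risk and applying Cauchy–Schwarz gives
$$\int q\|g\|^2\le4\mathcal J.\tag{A.11}$$
Set $\omega(c,x)=1\{\iota(c,x)\le\ell+\Lambda\}$ and
$$v(x)=\frac1{MN}\sum_{j,k}(x-c_{jk})\,\varphi(x-c_{jk})\,\omega(c_{jk},x).$$
Pointwise, $\|Z+g\|^2\ge\omega(\|Z\|^2+2Z^Tg)$. By (A.11), the average risk of the rule over the $MN$ points is at least
$$\mathbb E\big[\|Z\|^2\omega\mid(c_{jk})\big]-4\left(\mathcal J\int\|v\|^2/q\right)^{1/2}.\tag{A.12}$$
This bound does not involve $g$. The function $v$ is an average of $MN$ independent terms, and $(MN)^{-1}\le e^{\Lambda_0-\ell-\Lambda}$. Thus (A.8) gives
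$$\mathbb E\int\frac{\|v\|^2}{q}\le2\mathcal J+2+\frac{\mathbb E[\|Z\|^2e^\iota\omega]}{MN}\le2\mathcal J+2+e^{\Lambda_0}A(\ell+\Lambda).$$

*Comparison.* For every realization of the points, $\Delta(M)$ is at least (A.12) minus the average risk of $\delta_J$. Taking expectations and using (A.10),
$$\begin{aligned}\Delta(M)\ge{}&\mathbb E[\|Z\|^21\{\ell<\iota\le\ell+\Lambda\}]-A(\ell)-6(\mathcal J+1)\\&-4\left\{2\mathcal J(\mathcal J+1)+\mathcal Je^{\Lambda_0}A(\ell+\Lambda)\right\}^{1/2}.\end{aligned}\tag{A.13}$$
Fix $0<\epsilon<1$. Average (A.13) over $\ell$ in the interval of length $\epsilon\sqrt p$ centered at $\ell_0-\Lambda/2$. We have $\int A(b)\,db=2p$ and $\mathcal Je^{\Lambda_0}\le3\sqrt p$. By Jensen's inequality, the subtracted terms therefore average to at most $C\sqrt p/\epsilon$.

Put $t=\Lambda/\sqrt p$, and pass to a subsequence on which $t\to t_0\in[0,\infty]$. We use (A.9) and the fact that $\|Z\|^2/p\to1$ in $L^1$.

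Suppose first that $t_0>0$, and take $\epsilon<t_0$. The indicator in (A.13) equals one for almost every $\ell$ in the interval when $|\iota-\ell_0|\le(t-\epsilon)\sqrt p/2$. Hence
$$\Delta(M)\ge p\,[\operatorname{erf}\{(t_0-\epsilon)/2\}-o(1)].$$
Suppose next that $t_0=0$. The average of the indicator is $t/\epsilon$ when $|\iota-\ell_0|\le(\epsilon-t)\sqrt p/2$. Hence
$$\Delta(M)\ge pt\,\{\operatorname{erf}(\epsilon/2)/\epsilon-o(1)\}.$$
Let $\epsilon\downarrow0$, and recall that $\operatorname{erf}(x/2)\sim x/\sqrt\pi$ at zero. Both cases give the lower bound in (a).

**Remaining claims in (b).** One may first aggregate and then make the result harmless. One may also aggregate in stages. These two observations give
$$\Delta(M)\le\Delta_0(M)+\Delta(1),\qquad \Delta_0(M^k)\le k\Delta_0(M).$$
Let $M\to\infty$. Since $\Delta_0$ is nondecreasing in $\rho$, we may shrink $\rho$ so that $\Lambda_0\to\infty$ but $\Lambda_0=o\{\min(\log M,\sqrt p)\}$. Theorem 2 then makes $\Delta(1)$ negligible, and the required lower bound follows from (a).

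For fixed $M\ge2$, choose $k\to\infty$ with $k=o(\sqrt p)$. The second inequality gives
$$\Delta_0(M)\ge\{1-o(1)\}\sqrt{p/\pi}\,\log M .$$
Theorem 2 supplies an upper bound of the same order. ∎

### A.3 Proof of Theorem 5

The claim is immediate if $\eta>1/10$, so assume $\eta\le1/10$. Then $\|\Sigma\|\le\nu\le\eta^3s$. Stein's identity and Jensen's inequality give
$$\mathbb E_\theta\|S(X)-\theta\|^2\le s-\frac{s^2}{4(\bar\rho^2+\|\theta\|^2+s)}.\tag{A.14}$$
Also, $\|S(X)-X\|\le s/(4\bar\rho)\le\eta\sqrt s/4$.

The Gaussian vectors $X'$ and $X''$ have mean $\theta$ and are uncorrelated, hence independent. Their covariances are
$$\Sigma+t^2\Sigma^2\preceq2\Sigma,\qquad \Sigma+t^{-2}I\preceq(2\nu/\eta)I,$$
and the first has trace $s+\eta\nu$. Let $\mathcal E$ be the event on which
$$\big|\|X-\theta\|^2-s\big|\le\eta s,\qquad \big|\|X'-\theta\|^2-s\big|\le\eta s,$$
$$|(c_j-X')^T(X''-\theta)|\le\eta\sqrt s\,\|c_j-X'\|\quad\text{for all }j.$$
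The tail bound for Gaussian quadratic forms (Laurent and Massart, 2000) bounds the failure probability of the first two conditions by $Ce^{-c\eta s/\nu}$. Conditioning on $(X',Y)$ bounds that of the third by $2Me^{-\eta^3s/(4\nu)}$. For any prescribed $\epsilon>0$, a sufficiently large $C_0$ therefore ensures
$$P(\mathcal E^c)\le\epsilon^2(s/\bar\rho^2)^2.\tag{A.15}$$

We have the identity
$$T_j=\|c_j-\theta\|^2-\|X'-\theta\|^2-2(c_j-X')^T(X''-\theta).$$
On $\mathcal E$, it follows that $T_j+s$ is within $9\eta s$ of $\|c_j-\theta\|^2$ for every eligible $j$. On the same event, $\|S(X)-\theta\|^2$ is within $2\eta s$ of $s$, and every ineligible candidate has loss at least $4s$. Considering acceptance and rejection in turn, we obtain on $\mathcal E$
$$\|\delta-\theta\|^2\le\|S(X)-\theta\|^2,\qquad \|\delta-\theta\|^2\le\min_j\min(\|c_j-\theta\|^2,s)+22\eta s.\tag{A.16}$$

The output is always within $4\sqrt s$ of either $X$ or $X'$. Hence $\mathbb E\|\delta-\theta\|^4\le Cs^2$, and (A.15) gives
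$$\mathbb E[\|\delta-\theta\|^21_{\mathcal E^c}]\le C\epsilon s^2/\bar\rho^2.\tag{A.17}$$
For $\|\theta\|\le10\bar\rho$ and a small universal $\epsilon$, the gain in (A.14) exceeds (A.17). The risk is then at most $s$.

For $\|\theta\|>10\bar\rho$, acceptance forces $\|X'\|\le5\bar\rho$, and thus $\|X'-\theta\|\ge\|\theta\|/2$. This can happen only outside $\mathcal E$. The loss on acceptance is at most
$$2\|\theta\|^2\le32\|X'-\theta\|^4/\|\theta\|^2,$$
so acceptance contributes at most $C\epsilon s^2/\|\theta\|^2$ to the risk. The gain in (A.14) again exceeds this amount. The rule is therefore harmless.

Finally, the Kullback–Leibler divergence of the law of $X'$ from that of $X$ is at most $t^4\nu^2/4=\eta^2/4$. By Pinsker's inequality, for $\theta\in\Theta$,
$$\mathbb E\min(\|c_j-\theta\|^2,s)\le R(\delta_j;\theta,Q)+\eta s .$$
For small $\epsilon$, the right side of (A.17) is at most $\nu\le\eta s$. Combining these bounds with (A.16) completes the proof. ∎

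### A.4 Proof of Corollary 6

We use the following result of Bellec (2018). Let $X\sim N_p(\theta,vI)$ with $v$ known, and consider $M\ge2$ affine estimators whose linear parts have operator norm at most one. There is an explicit aggregate whose risk, at every $\theta$, exceeds the smallest of their risks by at most $Cv\log M$.

Given $Y$, the CD estimator based on $A$ is affine in $X$. Its linear part is
$$\{I+(\sigma^2/n)H_A^T\Omega_{AA}^{-1}H_A\}^{-1},$$
which has norm at most one. There are at most $(ed/k)^k$ sets $A$ with $|A|\ge d-k$. Apply Bellec's result conditionally on $Y$, and integrate over $Y$. Then apply Theorem 2 with $M=1$ to the aggregate. ∎
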